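# How Far Can Hybrid Reinforcement Learning Break Sample Size Barriers in Linear MDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Fan and Wei (2024) gave sharp guarantees for hybrid reinforcement learning (RL) in linear Markov decision processes (MDPs), in terms of the feature directions covered by the offline data. They set aside single-policy concentrability, under which tabular hybrid RL cannot beat the better of offline and online RL. We determine the minimax error of hybrid RL in linear MDPs under this assumption and find that the tabular barrier fails. With dimension $d$, horizon $H$, concentrability $C$, and $m=N_{\rm off}/C$, the squared minimax error after a polynomial online burn-in is

$$\widetilde\Theta\left(\frac{dH^3}{N_{\rm on}+m}\,\min\Big\{d,\;1+\frac{dH}{m}\Big\}\right).$$

Thus about $CdH$ offline episodes reduce the cost of online learning by a factor of $d$, and fewer than $CH$ do not help. Over a wide range of parameters, the total sample complexity is $\Theta(dH^3\log C/\epsilon^2)$, against $\Omega(CdH^3/\epsilon^2)$ offline and $\Omega(d^2H^3/\epsilon^2)$ online. One algorithm attains these rates without knowing $C$ or the behavior policy. For regret, we prove that such adaptation is impossible: an algorithm that retains the online minimax regret gains only logarithmic factors, in the worst case, from any amount of expert data.

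## 1 Introduction

In hybrid RL, a learner receives $N_{\rm off}$ episodes logged by a behavior policy and then plays $N_{\rm on}$ episodes of its own. A basic question is whether the combination can need fewer episodes than either source alone.

Xie et al. (2021) gave a negative answer for tabular MDPs with $S$ states and $A$ actions, when the behavior policy covers an optimal policy with density ratio $C$. The sample complexity is then $\widetilde\Theta(H^3S\min\{C,A\}/\epsilon^2)$, the smaller of the offline and online rates. Later work therefore looked for gains under other coverage conditions (Li et al., 2023; Wagenmaker and Pacchiano, 2023).

For linear MDPs, Tan et al. (2024) split the state-action space into an offline part with coverage coefficient $c_{\rm off}$ and an online part of dimension $d_{\rm on}$. Their algorithms RAPPEL and HYRULE come close to the error bound

$$\sqrt{c_{\rm off}\,dH^3/N_{\rm off}}+\sqrt{d_{\rm on}\,dH^3/N_{\rm on}}.\tag{1}$$

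Since $c_{\rm off}$ is an inverse eigenvalue of a covariance matrix of trace at most one, it is at least the dimension of the offline part. If the features span $\mathbb R^d$, then $c_{\rm off}+d_{\rm on}\ge d$. So even (1) never falls below $\sqrt{d^2H^3/N}$, where $N=N_{\rm off}+N_{\rm on}$. This is the rate of online learning with the same total budget (He et al., 2023). We ask:

> *If the behavior policy covers an optimal policy, how far below the offline and online barriers can hybrid RL go in linear MDPs?*

| | Offline only | Online only | Hybrid |
|---|---|---|---|
| Tabular (Xie et al., 2021) | $\widetilde\Theta(H^3SC/\epsilon^2)$ | $\widetilde\Theta(H^3SA/\epsilon^2)$ | the smaller of the two |
| Linear | $\Omega(CdH^3/\epsilon^2)$ | $\widetilde\Theta(d^2H^3/\epsilon^2)$ | $\Theta(dH^3\log C/\epsilon^2)$ **(Corollary 1)** |

*Table 1: Total number of episodes under single-policy concentrability.*

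### 1.1 Hybrid RL: two uses of offline data

**As regression samples.** Most analyses add the logged transitions to a regression (Song et al., 2023; Wagenmaker and Pacchiano, 2023; Tan et al., 2024). Huang et al. (2025) obtain an effective sample size of the form $N_{\rm on}+N_{\rm off}/C$, with a prefactor inherited from a base online algorithm. Chandak et al. (2026) give sharp bounds for linear bandits in several coverage regimes. Used in this way, a fixed dataset loses its effect as $N_{\rm on}$ grows.

**As a shortlist of actions.** The logged actions also indicate which actions might be optimal. Of the two factors of $d$ in the online rate, one pays for covering the feature space and the other for choosing among $e^{\Theta(d)}$ actions. A shortlist removes the second factor. Tiapkin et al. (2024) showed that demonstrations from a near-optimal expert can reduce online sample complexity multiplicatively, with a prefactor polynomial in $d$ and $H$. Here the behavior policy is arbitrary, and it may act optimally only a $1/C$ fraction of the time.

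### 1.2 Our contributions

- We prove a lower bound for all hybrid algorithms (Theorem 1) and match it up to logarithms for every offline sample size (Theorem 2). The algorithm is no worse than either the offline or the online rate. For this notion of coverage, it is the single algorithm that Tan et al. (2024) ask for.
- We determine the total sample complexity up to constants (Corollary 1). It is logarithmic in $C$, and smaller than both pure rates by a factor of at least order $d/\log C$.
- We show that the regret bound of Tan et al. admits no such improvement (Theorem 3).

**Technical contributions.** The upper bound learns a *ranking* of the actions at every state, including unseen states, without estimating the behavior policy. It then applies pessimism with confidence radius $\sqrt{\log(\text{rank})}$ in place of $\sqrt d$. The regret lower bound uses an action set on which *detecting* that a better action exists already takes order $d^2$ samples.

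## 2 Preliminaries

### 2.1 Basics of Markov decision processes

We consider episodic MDPs with finite, arbitrarily large state and action spaces $\mathcal S,\mathcal A$, a fixed initial state $s_1$, transitions $\mathbb P_h$, and known rewards $r_h\in[0,1]$. We write $V_h^\pi,V_h^*$ for values and $d_h^\pi$ for occupancy measures. The mean and variance of $f(s_{h+1})$ given $(s_h,a_h)$ are $\mathbb P_hf$ and $\mathbb V_hf$.

The offline data are $N_{\rm off}$ independent episodes of an unknown policy $\pi_b$. An instance has **concentrability $C$** if some optimal policy $\pi^*$ satisfies $d_h^{\pi^*}(s,a)\le C\,d_h^{\pi_b}(s,a)$ for all $h,s,a$.

### 2.2 Linear MDPs

**Assumption 1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $\mathbb P_h(s'\mid s,a)=\phi(s,a)^\top\nu_h(s')$. Here $\|\sum_{s'}|\nu_h(s')|\|\le\sqrt d$, with absolute values taken coordinatewise. Each $r_h$ is linear in $\phi$, with coefficient norm at most $\sqrt d$.

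Hence $\mathbb P_hf=\phi^\top w_h(f)$, where $w_h(f)=\sum_{s'}f(s')\nu_h(s')$ has norm at most $\sqrt d\|f\|_\infty$. The minimax error is

$$\mathrm{Err}(N_{\rm off},N_{\rm on},C)=\inf_{\text{algorithms}}\ \sup_{\text{instances with concentrability }C}\mathbb E\big[V_1^*(s_1)-V_1^{\hat\pi}(s_1)\big].$$

**Further notation.** Throughout, $d,H\ge4$, $m=N_{\rm off}/C$, $\iota=\log(3N)$ and $q=dH\iota$. The symbol $\lesssim$ hides universal constants only, and $[x]_{[a,b]}$ denotes clipping.

### 2.3 Exploring the state-action space

We use the CoverTraj guarantee of Wagenmaker et al. (2022), also restated as Theorem 2 of Sherman et al. (2024). It needs no reachability assumption.

**Fact 1.** Given $h$, $\delta$ and $0<\gamma_1\le\dots\le\gamma_J\le1$, CoverTraj plays at most $\mathrm{poly}(d,H,J,\log\frac1{\delta\gamma_1})\sum_{i\le J}2^i/\gamma_i^2$ episodes. Let $\Lambda=I+\sum\phi_h\phi_h^\top$ over these episodes. With probability at least $1-\delta$, the unit ball is partitioned into $\mathcal X_1,\dots,\mathcal X_{J+1}$ so that

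- $\sup_\pi\Pr_\pi[\phi(s_h,a_h)\in\mathcal X_i]\le2^{-i+1}$ for $i\le J+1$;
- $\|\phi\|_{\Lambda^{-1}}\le\gamma_i$ on $\mathcal X_i$ for $i\le J$.

## 3 Algorithms and main results

### 3.1 Learning a near-optimal policy

**Theorem 1 (Lower bound).** *If $C\ge2$ and $N_{\rm on}+m\ge d^3H$, then*

$$\mathrm{Err}^2\gtrsim\frac{dH^3}{N_{\rm on}+m}\min\Big\{d,\ \log\Big(2+\frac{CN_{\rm on}}N\Big)+\frac{dH}m\Big\}.$$

*Without the term $dH/m$, this holds even if the learner knows $\pi_b$.*

The following algorithm matches this bound. Appendix A gives its full version.

> **Algorithm 1: Rank-based pessimism**
> 1. Explore to obtain a policy cover.
> 2. Compute a rough value function and variance weights.
> 3. Compute a variance-weighted exploration policy.
> 4. Compute confidence widths from online and offline episodes.
> 5. Use the logged actions to rank the actions at every state.
> 6. Run pessimistic value iteration on fresh data, penalizing each action by its width times roughly $\sqrt{\min\{d,\log(\text{rank})\}}$.

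**Theorem 2 (Error bound for Algorithm 1).** *There is a universal $c_0$ such that, if $N_{\rm on}\ge q^{c_0}$, Algorithm 1 returns a deterministic policy with*

$$\big(\mathbb E[V_1^*(s_1)-V_1^{\hat\pi}(s_1)]\big)^2\lesssim\frac{dH^3}{N_{\rm on}+m}\left(\min\Big\{d,\ \log C+\frac{dH\iota^2}m\Big\}+\log\frac{qN}{N_{\rm on}}\right).$$

*This holds for every $C\in[1,\infty]$ and every instance with concentrability $C$. The algorithm knows neither $C$ nor $\pi_b$.*

Up to logarithms, the two theorems give four regimes.

| Effective offline size | $m\le H$ | $H\le m\le dH$ | $dH\le m\le N_{\rm on}$ | $m\ge N_{\rm on}$ |
|---|---|---|---|---|
| $\mathrm{Err}^2$ | $d^2H^3/N_{\rm on}$ | $d^2H^4/(mN_{\rm on})$ | $dH^3/N_{\rm on}$ | $dH^3/m$ |

**Corollary 1 (Total sample complexity).** *There is a universal $c$ with the following property. If $dH\le C\le e^d$ and $e^{-C}\le\epsilon\le C^{-c}$, the least $N_{\rm off}+N_{\rm on}$ for which $\mathrm{Err}\le\epsilon$ is*

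$$\Theta\big(dH^3\log C/\epsilon^2\big).$$

*It is $\Omega(CdH^3/\epsilon^2)$ if $N_{\rm on}=0$, and $\Omega(d^2H^3/\epsilon^2)$ if $N_{\rm off}=0$.*

*Proof.* Take $N_{\rm on}=N_{\rm off}$ of the stated order. Then $\iota\lesssim C$ and $q\lesssim C^2$. For large $c$ this gives $N_{\rm on}\ge q^{c_0}$ and $m\ge dH\iota^2$, so Theorem 2 gives the upper bound.

For the lower bounds, note that $\mathrm{Err}$ is nonincreasing in both sample sizes. Put $N'=\max\{N,\lceil Cd^3H\rceil\}$ and apply Theorem 1 at $(N_{\rm off},N_{\rm on})=(N',N')$, $(N',0)$ and $(0,N')$. This bounds $N'$ from below as claimed. For large $c$, each of these bounds forces $N'=N$. ∎

**Proof sketch of Theorem 2.** If a ranking is independent of the regression noise, a union bound charges the action of rank $i$ only $\sqrt{\log i}$ standard deviations. We need the optimal action, or an equally good substitute, to have small rank.

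We keep weights on $e^{\widetilde O(dH)}$ candidate parameters and rank the actions greedily. A candidate gains weight whenever, by its own account, a logged action has no substitute of small rank. The total weight grows slowly, so the true parameter can seldom make this complaint. Substitutes are judged by *penalized* values, which stops them from leading to states where the ranking is poor.

The weight update builds on Joshi et al. (2025), who learn from demonstrations in contextual bandits. The ranking is the greedy rule for min-sum set cover (Feige et al., 2004). We also use reference-advantage decomposition (Zhang et al., 2020; Xie et al., 2021), variance weights in the style of He et al. (2023), and classical D-optimal design.

### 3.2 Online regret minimization

Theorem 2 exploits good data while remaining safe against bad data. We now show that this cannot be done for regret. Fix an algorithm and the sample sizes. Let $\mathrm{Reg}_{\rm all}$ be its worst-case expected regret over all instances. Let $\mathrm{Reg}_{\rm exp}$ be the same quantity over instances where $\pi_b$ is optimal, so that $C=1$.

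**Theorem 3 (No adaptation for regret).** *There are universal $d_0,c_1$ such that, for $d\ge d_0$, $N_{\rm on}\ge c_1d^6H$ and every $N_{\rm off}$, every algorithm satisfies*

$$(\mathrm{Reg}_{\rm exp}+d^4H^2)\cdot\mathrm{Reg}_{\rm all}\gtrsim d^2H^3N_{\rm on}.$$

For large sample sizes, Tan et al. (2024) bound the regret of HYRULE by $\widetilde O(\sqrt{d^2H^3N_{\rm on}})$ for every behavior policy. By Theorem 3, any algorithm with this guarantee suffers $\widetilde\Omega(\sqrt{d^2H^3N_{\rm on}})$ on some instance with expert data. So their all-policy coefficient cannot be replaced by the single-policy one.

Product trade-offs of this type are known for multi-armed bandits (Lattimore, 2015); see Sentenac et al. (2025) for the offline-to-online setting. Embedding $d$ arms gives a product linear in $d$, which would still allow the gain of Theorem 2. Ruling out that gain requires the factor $d^2$.

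**Proof sketch.** The behavior policy plays a safe action. The unknown parameter is a codeword, and only some codewords are available as actions. The safe action is optimal unless the true codeword is available. We choose the available codewords so that no test can decide availability without nearly identifying the codeword.

## 4 Discussion, limitations and future work

Under single-policy concentrability, hybrid RL in linear MDPs beats both pure approaches at policy learning, and Theorem 1 shows that the gain cannot be increased beyond logarithms. For regret, the gain is incompatible with robustness to the behavior policy.

Algorithm 1 is not computationally efficient, and its burn-in is a large polynomial that we have not optimized. It is open whether an efficient algorithm attains the same rate. Theorems 1 and 2 also differ by logarithmic factors in general, and we do not determine the rate for $1\le C<2$.

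## A Unabridged version of Algorithm 1

We may assume $N_{\rm off}\ge1$, since an online episode can serve as a logged one with $C=\infty$.

**Parameters.** Let $\mathcal N$ be the $H$-fold product of a minimal $1/N$-net of the ball of radius $\sqrt dH$ in $\mathbb R^d$. Put

$$D=\lceil\log|\mathcal N|\rceil\lesssim q,\qquad K=\lceil6H\iota D\rceil.$$

Let $\beta$ be a sufficiently large universal power of $q$. In particular, $\beta$ exceeds any needed constant multiple of $Kq$. Put

$$B=\beta^{10},\qquad L=\log(\beta^4N/N_{\rm on}),$$

and choose $c_0$ so that $N_{\rm on}\ge\beta^{30}$. Then $\log\beta\le L\le\iota$. Let $n$ and $n'$ be the largest multiples of $K$ not exceeding $N_{\rm on}/8$ and $N_{\rm off}/8$. Then $n+n'/C\gtrsim N_{\rm on}+m$.

**Step 1: Policy cover.** For each $h$, run CoverTraj with $\delta=N^{-3}$ and $\gamma_i^2=2^{i-J}$. By Fact 1, we can take $2^J\ge N_{\rm on}/q^{O(1)}$ and use at most $\lfloor N_{\rm on}/2\rfloor$ episodes in total. Pad to exactly this number. Let $\rho_0$ be the uniform mixture of the policies played, and set

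$$\Lambda_h=I+\sum\phi_h\phi_h^\top,\qquad u_h(s,a)=\max\{\|\phi(s,a)\|_{\Lambda_h^{-1}},1/N\}\le1.$$

A *coarse call* at step $h$ plays $\rho_0$ for $n/K$ fresh episodes. For any $f$, it returns the coefficient $\tilde w_h(f)$ of the ridge regression of $f(s_{h+1})$ on $\phi_h$, with regularizer $I$.

**Step 2: Reference values.** Set $V^0_{H+1}=\hat U_{H+1}=0$. For $h=H,\dots,1$, use one coarse call to define

$$\begin{aligned}
V_h^0(s)&=\big[\max_a\{r_h+\phi^\top\tilde w_h(V^0_{h+1})\}\big]_{[0,H]},\\
\hat U_h(s,a)&=\big[(1+\beta)u_h+\phi^\top\tilde w_h(\hat U_{h+1})\big]_{[0,H]},\qquad \hat U_h(s)=\max_a\hat U_h(s,a),\\
\hat v_h(s,a)&=\big(\phi^\top\tilde w_h((V^0_{h+1})^2)-[\phi^\top\tilde w_h(V^0_{h+1})]^2_{[0,H]}\big)_+,\\
\sigma_h^2(s,a)&=\hat v_h+B\hat U_h(s,a)+N_{\rm on}u_h^2/B,\qquad\psi_h=\phi/\sigma_h.
\end{aligned}$$

**Step 3: Design.** Let $x_h=\beta\sqrt n\,\Lambda_h^{-1/2}\psi_h$, so that $\|x_h\|^2\le\beta^{12}$. Write $A_h(\pi)=\mathbb E_\pi[x_hx_h^\top]$. Let $\Pi$ consist of the greedy policies, with fixed tie-breaking, for the functions $(x_h^\top G_hx_h+\phi^\top w_h)_{h\le H}$, where all entries of $G_h,w_h$ lie in $N^{-1}\mathbb Z\cap[-N,N]$. Then $\log|\Pi|\lesssim q^2$.

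For each $\pi\in\Pi$, each $h$ and each entry $g$ of $x_hx_h^\top$, set $f_h(s)=g(s,\pi_h(s))$ and

$$f_j(s)=\big[\phi(s,\pi_j(s))^\top\tilde w_j(f_{j+1})\big]_{[-\beta^{12},\beta^{12}]}\qquad(j<h).$$

One coarse call per step serves all these recursions. Use $f_1(s_1)$ as the estimate of that entry of $A_h(\pi)$, and project onto the positive semidefinite cone to get $\hat A_h(\pi)$. Extend $\hat A_h$ linearly to mixtures. Let $\rho$ maximize $\sum_h\log\det(I+\hat A_h(\rho))$ over mixtures of $\Pi$.

**Step 4: Widths and the planner.** Reserve $\lceil N_{\rm off}/2\rceil$ offline episodes for Step 5. A *batch* consists of $n/j$ fresh episodes of $\rho$ and $n'/j$ unused, unreserved offline episodes. It is *full* if $j=1$ and *small* if $j=K$. Its step-$h$ transitions, together with a fresh coarse call, define

$$\hat\Sigma_h=\beta^{-2}\Lambda_h+j\sum_i\psi_i\psi_i^\top,\qquad
\hat w_h(f)=\hat\Sigma_h^{-1}\Big(\beta^{-2}\Lambda_h\tilde w_h(f)+j\sum_i\frac{\phi_if(s_i')}{\sigma_i^2}\Big).$$

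Use one small batch to fix the widths $\omega_h=\max\{2\|\phi\|_{\hat\Sigma_h^{-1}},1/N\}$. Note that $\omega_h\le2\beta u_h$.

A *ranking* $R$ gives a bijection $R_h(s,\cdot):\mathcal A\to\{1,\dots,|\mathcal A|\}$ for each $(h,s)$. Its penalty is

$$\Gamma_h^R=15\sqrt{L+\min\{d,\log R_h\}}\ \omega_h.$$

The routine $\mathrm{Plan}(\theta,\Gamma)$ sets $W_{H+1}=0$. For $h=H,\dots,1$, it draws a fresh small batch and computes

$$F_h=r_h+\phi^\top\big(\theta_h+\hat w_h(W_{h+1}-V^0_{h+1})\big),\qquad W_h(s)=\big[\max_a(F_h-\Gamma_h)(s,a)\big]_{[0,H]}.$$

**Step 5: Rankings.** Let $T=\min\{D,\lceil N_{\rm off}/2\rceil\}$. For each $b\in\{1,2,4,\dots\}$ with $bT\le\lceil N_{\rm off}/2\rceil$, perform a separate run of $T$ rounds, starting from weights $p\equiv1$ on $\mathcal N$.

In each round, run $\mathrm{Plan}(\theta,3\Gamma^R)$ for all $\theta\in\mathcal N$ in parallel, sharing the data. The round's ranking $R_h(s,\cdot)$ is built after the $F_h^\theta$ and before the $W_h^\theta$, as follows.

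1. Let $\bar\omega(a)$ be the least integer power of two that is at least $\omega_h(s,a)$. Put
$$g^\theta(a)=\Big\lfloor\Big(\max_{a':\,\bar\omega(a')=\bar\omega(a)}F_h^\theta(s,a')-F_h^\theta(s,a)\Big)\Big/\bar\omega(a)\Big\rfloor.$$
2. A *$\theta$-cell* is a nonempty level set of $(\bar\omega,g^\theta)$ with $g^\theta<\beta$. Since $\bar\omega$ takes $O(\iota)$ values, there are at most $\beta^2$ cells for each $\theta$. Give each pair ($\theta$, $\theta$-cell) weight $p(\theta)$.
3. List the actions greedily. At each stage, choose an unlisted action that hits the largest total weight of pairs not yet hit.

Let $\tau_h^\theta(s,a)$ be the smallest rank in the $\theta$-cell of $a$, or $1$ if $a$ lies in no cell. End the round by taking the run's next $b$ reserved episodes and updating

$$p(\theta)\leftarrow p(\theta)\max_{i\le b,\ h\le H}\sqrt{\tau_h^\theta(s_h^i,a_h^i)}.$$

Finally, form a ranking $\bar R$ by sorting the actions by their best rank over all rounds of all runs. There are at most $K$ rounds, so each round's ranking $R$ satisfies $\bar R\le KR$. Since $\log K\le L$,

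$$2\Gamma^{\bar R}\le3\Gamma^R.\tag{2}$$

**Step 6: Output.** Draw one full batch and set $\hat\theta_h=\hat w_h(V^0_{h+1})$ for all $h$. Run $\mathrm{Plan}(\hat\theta,\Gamma^{\bar R})$ to obtain $\hat F,\hat W$. Return the greedy policy $\hat\pi$ for $\hat F-\Gamma^{\bar R}$.

The algorithm uses at most $K$ coarse calls, at most $K$ small batches and one full batch. It therefore respects both budgets.

## B Proof of Theorem 1

The construction combines the hypercube instances of Zhou et al. (2021) with rarely visited states, as in Rajaraman et al. (2020).

**The instances.** Fix $1\le k\le d-3$ and $p\le1/H$. Set

$$G=\lfloor(d-3)/k\rfloor,\qquad H_0=\lfloor H/2\rfloor,\qquad\bar N=N_{\rm on}+m,\qquad\Delta^2=\frac G{100p\bar N}.$$

We will check that $k\Delta\le1/4$ in each use.

The states are $x$ (initial), $y_1,\dots,y_G$, and absorbing states $+$ and $-$. The actions are $\{\pm1\}^k\cup\{\bot\}$. At steps $h<H_0$, state $x$ moves to a uniformly random $y_g$ with probability $p$. Otherwise it stays put. At $(h,y_g)$, action $a\in\{\pm1\}^k$ leads to $+$ with probability $\frac12+\Delta\langle a,\theta_{h,g}\rangle$ and to $-$ otherwise. Here $\theta_{h,g}\in\{\pm1\}^k$ is unknown. Action $\bot$ at $y_g$ leads to $-$.

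Give $x,+,-$ the features $e_x,e_+,e_-$. Put $\phi(y_g,\bot)=e_-$ and

$$\phi(y_g,a)=\tfrac12(e_++e_-)+\sum_ja_je_{g,j}/\sqrt{2k}.$$

Coordinates $x,+,-$ carry the next-state laws of these states. Coordinate $(g,j)$ carries $\sqrt{2k}\,\Delta\,\theta_{h,g,j}(\delta_+-\delta_-)$. Each has total mass at most one in absolute value. With rewards $r_h=\mathbf 1\{h>H_0\}\phi^\top e_+$, Assumption 1 holds.

The policy $\pi^*$ plays $\theta_{h,g}$ at $(h,y_g)$ and $\bot$ elsewhere. Our behavior policies also play $\bot$ elsewhere, and they play $\theta_{h,g}$ with probability $1/C$ at $(h,y_g)$. An episode visits at most one $y_g$, so these instances have concentrability $C$.

**Reduction to testing.** For $2\le h\le H_0$, every policy visits $(h,y_g)$ with the same probability, which lies in $[p/(2G),p/G]$. Each wrong coordinate there costs at least $H\Delta$, where $\bot$ counts as $k$ wrong coordinates.

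Suppose the data laws are within total variation $3/4$ whenever two parameters differ in a single coordinate. Then Assouad's lemma gives $\mathrm{Err}\gtrsim H^2pk\Delta$. Since $Gk\gtrsim d$, this means

$$\mathrm{Err}^2\gtrsim H^4p\,kd/\bar N.\tag{3}$$

For two such neighbors, each informative transition contributes KL divergence at most $\frac{16}3(2\Delta)^2\le22\Delta^2$.

**First family.** Take $p=1/H$. Take the largest $k\le d-3$ with $2^k\le\max\{2,CN_{\rm on}/N\}$, so that $2^k\le C$. At each $y_g$, let $\pi_b$ play every $a\in\{\pm1\}^k$ with probability $1/C$, and $\bot$ otherwise. This policy does not depend on $\theta$, so it may be revealed.

We have $k^2\Delta^2\le d^2H/(100\bar N)\le1/16$. The expected number of informative transitions is at most $(N_{\rm on}+2^km)p/G\le2\bar Np/G$. The KL divergence is thus at most $0.44$, and Pinsker's inequality bounds the total variation by $1/2$. By (3),

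$$\mathrm{Err}^2\gtrsim\frac{dH^3}{\bar N}\min\{d,\log(2+CN_{\rm on}/N)\}.$$

This proves the theorem when $m>dH$.

**Second family.** Suppose $m\le dH$. Take $k=d-3$, so that $G=1$, and $p=\min\{1/H,1/(2m)\}$. At $(h,y_1)$, let $\pi_b$ play $\theta_{h,1}$ with probability $1/C$, and $\bot$ otherwise. Here $k^2\Delta^2\le2d^3H/(100\bar N)\le1/16$.

Consider two neighbors that differ at step $h$. With probability at least $1-mp\ge1/2$, no logged episode plays an action other than $\bot$ at $(h,y_1)$. Each such dataset has the same probability under both neighbors. Given such a dataset, the online laws have KL divergence at most $22\Delta^2pN_{\rm on}\le0.22$. The total variation is therefore at most $3/4$, and (3) gives

$$\mathrm{Err}^2\gtrsim\frac{dH^3}{\bar N}\min\{d,dH/m\}.$$

The larger of the two bounds proves the theorem. ∎

## C Proof of Theorem 2

Below, "with high probability" means with conditional probability $1-O(N^{-3})$, given the past and the success of the earlier events. We use $O(N)$ such events and call their intersection $\mathcal E$. Its complement contributes $O(H/N^2)$ to the expected error, which is negligible. Lemmas 6 and 7 are in Appendix E.

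### C.1 Coarse estimates and design

**Lemma 1.** *With high probability, $\sup_\pi\mathbb E_\pi u_h^2\le\beta/(H^2N_{\rm on})$. Moreover, for any $\exp(O(q^2))$ functions fixed before a coarse call, with high probability all of them satisfy*

$$\|\tilde w_h(f)-w_h(f)\|_{\Lambda_h}\le\beta\|f\|_\infty/H^2.$$

*Proof.* Fact 1 gives $\mathbb E_\pi\|\phi_h\|^2_{\Lambda_h^{-1}}\le(2J+1)2^{-J}$, which implies the first claim.

Let $\tilde\Lambda$ be the ridge matrix of the call. Lemma 6, applied to Step 1 and then to the call, gives

$$\Lambda_h\preceq N_{\rm on}\mathbb E_{\rho_0}[\phi_h\phi_h^\top]+O(d\iota)I\preceq O(Kd\iota)\tilde\Lambda.$$

For fixed $f$, the ridge error in the $\tilde\Lambda$-norm is $O(\|f\|_\infty\sqrt{d\iota+\log(1/\delta)})$ with probability $1-\delta$ (Abbasi-Yadkori et al., 2011, Theorem 2). A union bound finishes the proof. All the powers of $q$ incurred are independent of $\beta$. ∎

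Let $U_h(s,a)$ and $U_h(s)$ be the optimal Q-function and value function for the rewards $u_h$. By Lemma 1, every policy satisfies

$$\mathbb E_\pi U_h(s_h,a_h)\le U_1(s_1)\le\sqrt{\beta/N_{\rm on}}.$$

Lemma 1 and backward induction give

$$|V_h^0-V_h^*|\le\beta U_h,\qquad U_h\le\hat U_h\le3\beta U_h,\qquad|\hat v_h-\mathbb V_hV^0_{h+1}|\le3\beta u_h.$$

Also, $\mathbb V_hV^0_{h+1}\le2\mathbb V_hV^*_{h+1}+2H\beta U_h(s,a)$. Put $z_h=4B\beta U_h(s,a)+N_{\rm on}u_h^2/B$. It follows that

$$\mathbb V_hV^0_{h+1}+\tfrac B2U_h(s,a)\ \le\ \sigma_h^2\ \le\ 2\mathbb V_hV^*_{h+1}+z_h,\qquad\sup_\pi\sum_h\mathbb E_\pi z_h\le\frac1d.\tag{4}$$

Define $\Sigma_h=\beta^{-2}\Lambda_h+n\,\mathbb E_\rho[\psi_h\psi_h^\top]+n'\,\mathbb E_{\pi_b}[\psi_h\psi_h^\top]$.

**Lemma 2.** *On $\mathcal E$, $\ \sum_h\mathbb E_{\pi^*}\|\psi_h\|^2_{\Sigma_h^{-1}}\lesssim dH/(N_{\rm on}+m)$.*

*Proof.* Unrolling the recursion of Step 3 along $\pi$ bounds the error of each entry by $\beta^{13}\sqrt{\beta/N_{\rm on}}\le1/(2d)$. Projection does not increase the Frobenius error, so $\|\hat A_h(\pi)-A_h(\pi)\|\le1/2$ on $\Pi$.

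Let $G_h=(I+\hat A_h(\rho))^{-1}$. For $\pi\in\Pi$, first-order optimality of $\rho$ gives

$$\sum_h\operatorname{tr}(G_h\hat A_h(\pi))\le\sum_h\operatorname{tr}(G_h\hat A_h(\rho))\le dH.$$

Hence $\sum_h\operatorname{tr}(G_hA_h(\pi))\le\frac32dH$ on $\Pi$.

The optimal Q-function for the rewards $x_h^\top G_hx_h$ is $x_h^\top G_hx_h+\phi^\top w_h$ with $\|w_h\|\le\sqrt dH\beta^{12}$. Rounding to the grid changes it by at most $1/(2H)$, so $\Pi$ contains a $1$-optimal policy for these rewards. Thus $\sum_h\operatorname{tr}(G_hA_h(\pi^*))\le2dH$.

Since $I+A_h(\rho)\succeq\frac12G_h^{-1}$,

$$\|\psi_h\|^2_{\Sigma_h^{-1}}\le n^{-1}x_h^\top(I+A_h(\rho))^{-1}x_h\le2n^{-1}x_h^\top G_hx_h.$$

So the sum in the lemma is at most $4dH/n$. By concentrability, it is also at most $C\sum_h\mathbb E_{\pi_b}\|\psi_h\|^2_{\Sigma_h^{-1}}\le CdH/n'$. ∎

### C.2 Accuracy of the planner

By (4), the vectors $\sqrt{B/2}\,\Lambda_h^{-1/2}\psi_h$ have norm at most one. Lemma 6 shows that, with high probability, each batch satisfies $\frac12\Sigma_h\preceq\hat\Sigma_h\preceq2\Sigma_h$. The additive term $O(Kd\iota/B)\Lambda_h$ is absorbed by $\beta^{-2}\Lambda_h$. Hence, for every batch,

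$$\|\phi\|_{\hat\Sigma_h^{-1}}\le\omega_h\le3\|\phi\|_{\Sigma_h^{-1}}+1/N.\tag{5}$$

Let $f$ be fixed before the batch and its coarse call, with $\|f\|_\infty\le H$. Then

$$\hat w_h(f)-w_h(f)=\hat\Sigma_h^{-1}\beta^{-2}\Lambda_h\big(\tilde w_h(f)-w_h(f)\big)+\hat\Sigma_h^{-1/2}\zeta,$$

where $\zeta=j\hat\Sigma_h^{-1/2}\sum_i\sigma_i^{-2}\phi_i\big(f(s_i')-\mathbb P_hf(s_i,a_i)\big)$. Let $v$ be a unit vector along $\hat\Sigma_h^{-1/2}\phi$. Lemma 1 and (5) give

$$|\phi^\top(\hat w_h(f)-w_h(f))|\le(1+|v^\top\zeta|)\,\omega_h.\tag{6}$$

Condition on the step-$h$ state-action pairs of the batch. The summands of $\zeta$ are then independent and centered. By (4), each has norm at most $4KH\beta/B\le\beta^{-7}$.

Suppose that $j\,\mathbb V_hf\le\varsigma^2\sigma_h^2$ everywhere, for some $\varsigma\ge\beta^{-2}$. Then $\mathrm{Cov}(\zeta)\preceq\varsigma^2I$. Bernstein's inequality, and a $\frac12$-net of the sphere of size $5^d$, give for $t\le\beta/2$

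$$\Pr\big[|v^\top\zeta|>3\varsigma\sqrt t\big]\le2e^{-t},\qquad\Pr\big[\|\zeta\|>6\varsigma\sqrt{t+2d}\big]\le2e^{-t}.\tag{7}$$

**Lemma 3.** *Fix $\theta$ before a run of $\mathrm{Plan}(\theta,\Gamma)$, and put $\xi_h=\phi^\top(\theta_h-w_h(V^0_{h+1}))$. If $|\xi_h|+|\Gamma_h|\le\beta\omega_h$ for all $h$, then with high probability at each step*

$$|F_h-r_h-\mathbb P_hW_{h+1}-\xi_h|\le2\omega_h.$$

*Proof.* We prove this by backward induction, together with $|W_h-V_h^*|\le3\beta^2U_h$.

The function $f=W_{h+1}-V^0_{h+1}$ is fixed before the data for step $h$ are drawn. By induction, $|f|\le\min\{H,\beta^3U_{h+1}\}$. So (4) gives

$$K\,\mathbb V_hf\le KH\beta^3U_h(s,a)\le\beta^{-4}\sigma_h^2.$$

By (7) with $\varsigma=\beta^{-2}$ and $t=3\iota$, we have $\|\zeta\|\le1$ with high probability. Then (6) gives the claim at step $h$.

Finally, $|F_h-\Gamma_h-r_h-\mathbb P_hW_{h+1}|\le(\beta+2)\omega_h\le3\beta^2u_h$, which continues the induction. ∎

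Let $\theta^\circ\in\mathcal N$ satisfy $\|\theta^\circ_h-w_h(V^0_{h+1})\|\le1/N$ for all $h$. We mark its quantities by $\circ$. In every round, Lemma 3 gives

$$|F_h^\circ-r_h-\mathbb P_hW^\circ_{h+1}|\le3\omega_h.\tag{8}$$

No accuracy is needed for the other elements of $\mathcal N$.

### C.3 Some round has a good ranking

**Lemma 4.** *In every round, for all $h,s,a$, $\ \sum_\theta p(\theta)\sqrt{\tau_h^\theta(s,a)}\le2\beta\sum_\theta p(\theta)$.*

*Proof.* Normalize $p$ to have total weight one. The greedy gains are nonincreasing and sum to at most $\beta^2$. So the $i$th gain is at most $\beta^2/i$.

If $\tau_h^\theta(s,a)\ge i\ge2$, then $a$ lies in a $\theta$-cell missed by the first $i-1$ actions. The greedy rule could have chosen $a$ at stage $i$, so $p\{\theta:\tau_h^\theta(s,a)\ge i\}\le\beta^2/i$. The sum in the lemma is therefore at most $\int_0^\infty\min\{1,\beta^2/y^2\}\,dy=2\beta$. ∎

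Consider the run with the largest available $b\le C$. By Lemma 4, each round multiplies the total weight by at most $2bH\beta$. The final weight of $\theta^\circ$ is at most the total, so

$$\sum_{t=1}^T\max_{i,h}\log\tau^\circ_{t,h}(s_h^i,a_h^i)\le2D+2T\log(2bH\beta).$$

The $b$ episodes of round $t$ are independent of the function $\tau^\circ_t$. Let $Z_t$ be the conditional mean of the $t$th summand given $\tau_t^\circ$, and let $Z=\min_tZ_t$. Then $\mathbb EZ\le2D/T+2\log(2bH\beta)$.

The choices of $b$ and $T$ give $C/b\le2+4T/m$ and $D/T\le1+2D/m$. Using also $T\le D$ and $b\le\min\{C,N\}$, we obtain

$$\mathbb E[ZC/b]\lesssim L+\log C+dH\iota^2/m.\tag{9}$$

Fix a round attaining $Z$. Let $R$ be its ranking, and put $X_h=\min\{d,\log\tau_h^\circ\}$. We claim that, for all $s,a$,

$$\max_{a'}(F_h^\circ-3\Gamma_h^R)(s,a')\ge F_h^\circ(s,a)-92\sqrt{L+X_h(s,a)}\ \omega_h(s,a).$$

There are two cases.

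- If $a$ lies in a cell, let $a'$ be its first-ranked member. Then $F_h^\circ(s,a')\ge F_h^\circ(s,a)-2\omega_h(s,a)$ and $\omega_h(s,a')\le2\omega_h(s,a)$, which gives the claim.
- Otherwise, let $a'$ be the maximizer in the definition of $g^{\theta^\circ}(a)$. It gains at least $\beta\bar\omega(a)$ over $a$, which exceeds its penalty.

Combine the claim with (8), and unroll $(V_h^*-W_h^\circ)_+$ along $\pi^*$. This gives

$$V_1^*(s_1)-W_1^\circ(s_1)\le95\sum_h\mathbb E_{\pi^*}\big[\sqrt{L+X_h}\ \omega_h\big].\tag{10}$$

We next control the correlation between $X_h$ and the variance. Let $G(y)=\Pr_{\pi_b}[\max_hX_h>y]$ and $x=\inf\{y\ge0:bG(y)\le1\}$. Since $1-(1-G)^b\ge\frac12\min\{1,bG\}$,

$$x+b\,\mathbb E_{\pi_b}(\max_hX_h-x)_+=\int_0^\infty\min\{1,bG(y)\}\,dy\le2Z.$$

Write $X_h\le x+(X_h-x)_+$, and apply concentrability to the second term. Lemma 7, used under both $\pi^*$ and $\pi_b$, gives

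$$\sum_h\mathbb E_{\pi^*}[X_h\mathbb V_hV^*_{h+1}]\le H^2\big(x+C\,\mathbb E_{\pi_b}(\max_hX_h-x)_+\big)\le2H^2ZC/b.$$

The left side is also at most $dH^2$, which covers the case $C=\infty$. By (4) and Lemma 7,

$$\sum_h\mathbb E_{\pi^*}[(L+X_h)\sigma_h^2]\lesssim H^2\big(L+\min\{d,ZC/b\}\big).$$

Insert (5) into (10) and write $\|\phi\|_{\Sigma_h^{-1}}=\sigma_h\|\psi_h\|_{\Sigma_h^{-1}}$. The term $1/N$ contributes $O(H\sqrt{L+d}/N)$, which is of lower order. Cauchy–Schwarz and Lemma 2 now give, on $\mathcal E$,

$$V_1^*(s_1)-W_1^\circ(s_1)\lesssim\sqrt{\frac{dH^3\,(L+\min\{d,ZC/b\})}{N_{\rm on}+m}}.\tag{11}$$

### C.4 Putting everything together

Let $\Gamma=\Gamma^{\bar R}$ and $\xi_h=\phi^\top(\hat\theta_h-w_h(V^0_{h+1}))$. By (4), the bounds (7) apply to the full batch with $\varsigma=1$. With high probability $|\xi_h|\le\beta\omega_h/2$, so Lemma 3 applies to Step 6. Define

$$y_h(s)=\max_a\big(|\xi_h|+5\omega_h-\Gamma_h\big)_+(s,a),\qquad Y=\max_\pi\sum_h\mathbb E_\pi y_h(s_h).$$

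Clipping is monotone and $1$-Lipschitz. So Lemma 3, (8) and (2) give

$$\begin{aligned}
(\hat W_h-V_h^{\hat\pi})_+(s)&\le y_h(s)+\max_a\mathbb P_h(\hat W_{h+1}-V^{\hat\pi}_{h+1})_+(s,a),\\
(W_h^\circ-\hat W_h)_+(s)&\le y_h(s)+\max_a\mathbb P_h(W^\circ_{h+1}-\hat W_{h+1})_+(s,a).
\end{aligned}$$

Hence $W_1^\circ(s_1)-V_1^{\hat\pi}(s_1)\le2Y$ on $\mathcal E$.

Fix $(h,s)$. The ranking $\bar R$ was determined before the full batch was drawn. For actions with $\log\bar R\le d$, use the first bound in (7) with $t=L+2\log\bar R$. For the remaining actions, use the second with $t=L$. Since $2\sum_ii^{-2}+2\le6$, inequality (6) shows that $y_h(s)=0$ except with conditional probability $6e^{-L}$. On $\mathcal E$ we also have $y_h(s)\le2\beta^2\max_au_h(s,a)$. Therefore, conditionally on Step 1,

$$\mathbb E[y_h(s)\mathbf 1_{\mathcal E}]\le12e^{-L}\beta^2\max_au_h(s,a).$$

The maximizing policy in $Y$ depends on the noise. We handle this with a barycentric spanner (Awerbuch and Kleinberg, 2008). The step-$h$ state distributions of deterministic Markov policies span a space of dimension at most $d$. Choose among them a basis $(d_h^{\pi_i})_i$ of maximal volume. By Cramer's rule, every other one has coefficients in $[-1,1]$. Thus $d_h^\pi(s)\le\sum_id_h^{\pi_i}(s)$ for all $\pi$ and $s$. By Lemma 1,

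$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le12e^{-L}\beta^2d\sqrt{\beta/N_{\rm on}}\le N^{-1/2}.$$

Take expectations in (11), and apply Jensen's inequality and (9). Since $L\lesssim\log(qN/N_{\rm on})$, Theorem 2 follows. ∎

## D Proof of Theorem 3

**Lemma 5 (Detection is hard).** *For large $k$, there are disjoint nonempty sets $\mathcal C_0,\mathcal C_1\subset\{\pm1\}^k$ with the following properties.*

1. *Distinct elements of $\mathcal C_0\cup\mathcal C_1$ have inner product at most $k/2$.*
2. *Let $\Delta\le k^{-2}$. Suppose a test makes $n\le2^{-15}k^2/\Delta^2$ adaptive queries $a\in\{\pm1\}^k$, each answered by a Bernoulli variable of mean $\frac12+\Delta\langle a,\theta\rangle/k$. Let $P_i$ be the law of its transcript when $\theta$ is uniform on $\mathcal C_i$. Then $P_0(E^c)+P_1(E)\ge1/50$ for every event $E$.*

*Proof.* Greedy packing and Hoeffding's inequality give a set $\mathcal C$ of $M\ge e^{k/8}$ vectors satisfying property 1.

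The sets $\{\theta\in\mathcal C:Q(\theta)>x\}$, for polynomials $Q$ of degree at most two, form a class of VC dimension at most $k^2$. By Sauer's lemma, there are at most $e^{k^3}$ of them. Put $\ell=20k^3$ and color $\mathcal C$ with two colors at random. In a set of size at least $\ell$, some color has share below $1/3$ with probability at most $2e^{-\ell/18}$. By a union bound, some partition $\mathcal C=\mathcal C_0\cup\mathcal C_1$ gives each color at least a third of every such set of size at least $\ell$.

It suffices to consider deterministic tests. Encode the answers as $y\in\{\pm1\}^n$, so that

$$P_\theta(y)=2^{-n}\prod_t\big(1+2y_t\Delta\langle a_t,\theta\rangle/k\big).$$

Expanding the logarithms gives a quadratic $Q_y$ with $|\log P_\theta(y)-Q_y(\theta)|\le8n\Delta^3\le1$ on $\mathcal C$. Let $\mathcal L(y)$ consist of the $\ell$ codewords with the largest $Q_y$. Integrating the coloring property over the levels below $\min_{\mathcal L(y)}e^{Q_y}$ gives

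$$\sum_{\theta\in\mathcal C_i}e^{Q_y(\theta)}\ge\frac13\sum_{\theta\notin\mathcal L(y)}e^{Q_y(\theta)}\qquad(i=0,1).$$

Hence, with $\theta$ uniform on $\mathcal C$,

$$\sum_y\min\{P_0(y),P_1(y)\}\ge\frac1{3e^2}\Pr[\theta\notin\mathcal L(y)].\tag{12}$$

We next bound the mutual information $I(\theta;y)$. The law $P_v$ also makes sense for $v\in\{\pm8\}^k$, and its Bernoulli means lie in $[\frac14,\frac34]$. Let $\bar P$ be its average under the uniform law $\mu$ on $\{\pm8\}^k$. Let $\mu_\theta$ be the product law on this set with mean $\theta$. Then $\mathrm{KL}(\mu_\theta\|\mu)\le k/64$, and $\mathbb E_{v\sim\mu_\theta}\langle a,\theta-v\rangle^2=63k$ for every query $a$. Jensen's inequality and the chain rule give

$$\mathrm{KL}(P_\theta\|\bar P)\le\mathrm{KL}(\mu_\theta\|\mu)+\mathbb E_{v\sim\mu_\theta}\mathrm{KL}(P_\theta\|P_v)\le\frac k{64}+\frac{16}3\cdot\frac{63n\Delta^2}k\le\frac k{32}.$$

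So $I(\theta;y)\le k/32$. For large $k$, Fano's inequality for lists gives

$$\Pr[\theta\in\mathcal L(y)]\le\frac{k/32+\log2}{\log(M/\ell)}\le\frac12.$$

The right side of (12) is thus at least $1/(6e^2)>1/50$. ∎

**The instances.** Put $k=d-3$, $H_0=\lfloor H/2\rfloor$ and $\mathcal R=\mathrm{Reg}_{\rm exp}+d^4H^2$. For a small constant $c_2$, set

$$\Delta=c_2k^2H^2/\mathcal R\le k^{-2},\qquad n=\lfloor2^{-15}k^2/\Delta^2\rfloor.$$

Use the states $x,+,-$ and the rewards of Appendix B. As in Domingues et al. (2021), the learner chooses when to leave $x$. It has three kinds of action there.

- *Wait* has feature $e_x$. It stays at $x$ if $h<H_0$ and leads to $-$ otherwise.
- *Safe* has feature $(\frac12+\frac34\Delta)e_++(\frac12-\frac34\Delta)e_-$. It leads to $+$ with probability $\frac12+\frac34\Delta$.
- *Arm* $a\in\mathcal C_1$ has feature $\frac12(e_++e_-)+\sum_ja_je_j/\sqrt{2k}$. It leads to $+$ with probability $\frac12+\Delta\langle a,\theta_h\rangle/k$.

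The last two kinds lead to $-$ with the remaining probability. Assumption 1 holds as in Appendix B. The behavior policy plays *safe* at step 1, so the offline data do not depend on $\theta$. Let $T_h$ count the online episodes that play an arm at step $h$.

**Expert instances.** Draw all $\theta_h$ independently and uniformly from $\mathcal C_0$. Then $\pi_b$ is optimal, and each arm played costs at least $H\Delta/8$ in expected regret. Since $H_0\ge H/3$, some $h\le H_0$ has $\mathbb ET_h\le24\mathcal R/(H^2\Delta)$. For small $c_2$, Markov's inequality gives $\Pr[T_h>n]\le1/100$.

**Other instances.** Now draw this one $\theta_h$ uniformly from $\mathcal C_1$ instead. The event $\{T_h\le n\}$ is decided by a test with $n$ queries: the test simulates everything except the first $n$ arm plays at step $h$. By Lemma 5, the event now has probability at least $1/100$.

The optimal policy now plays arm $\theta_h$ at step $h$. Every episode without an arm at that step costs at least $H\Delta/8$. Therefore

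$$\mathrm{Reg}_{\rm all}\ge H\Delta(N_{\rm on}-n)/800.$$

If $\mathcal R\le c_3d\sqrt{H^3N_{\rm on}}$ for a small constant $c_3$, then $n\le N_{\rm on}/2$. This gives $\mathcal R\cdot\mathrm{Reg}_{\rm all}\gtrsim d^2H^3N_{\rm on}$.

Otherwise, the hypothesis $N_{\rm on}\ge c_1d^6H$ with $c_1$ large gives $\mathcal R\ge2d^4H^2$. Then $\mathrm{Reg}_{\rm all}\ge\mathrm{Reg}_{\rm exp}\ge\mathcal R/2$, and the same conclusion holds. ∎

## E Miscellaneous lemmas

**Lemma 6.** *Let $x_1,\dots,x_t\in\mathbb R^d$, with $t\le N$, be adapted and satisfy $\|x_i\|\le1$. Put $\hat A=\sum_ix_ix_i^\top$ and $A=\sum_i\mathbb E_{i-1}[x_ix_i^\top]$. With probability at least $1-N^{-3}$,*

$$\hat A\preceq2A+O(d\iota)I\qquad\text{and}\qquad A\preceq2\hat A+O(d\iota)I.$$

*Proof.* For $Y\in[0,1]$, we have $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. For a unit vector $v$, apply these conditionally to $Y=(v^\top x_i)^2$. Then $\exp(v^\top(\hat A-2A)v)$ and $\exp(v^\top(A/2-\hat A)v)$ have mean at most one. Apply Markov's inequality on a $1/N$-net of the sphere. Passing from the net to the sphere changes each quadratic form by $O(1)$. ∎

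**Lemma 7 (Weighted total variance).** *For every policy $\pi$ and all functions $X_h(s,a)\ge0$,*

$$\mathbb E_\pi\sum_hX_h\,\mathbb V_hV^*_{h+1}\le H^2\,\mathbb E_\pi\max_hX_h.$$

*Proof.* Let $M_h=\sum_{j<h}r_j+V_h^*(s_h)\in[0,H]$, and let $\mathcal F_h$ be the history through $a_h$. Since $\mathbb E[M_{h+1}\mid\mathcal F_h]\le M_h$,

$$\mathbb E[(H-M_{h+1})^2\mid\mathcal F_h]\ge(H-M_h)^2+\mathbb V_hV^*_{h+1}.$$

Telescoping gives $\mathbb E[\sum_{j\ge h}\mathbb V_jV^*_{j+1}\mid\mathcal F_h]\le H^2$. For $y\ge0$, condition on the first step at which $X_h>y$. This gives

$$\mathbb E_\pi\sum_h\mathbf 1\{X_h>y\}\,\mathbb V_hV^*_{h+1}\le H^2\Pr_\pi[\max_hX_h>y].$$

Integrating over $y$ proves the lemma. ∎
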